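# How Many Aggregate Subgradients Does a Diagonal Bundle Method with Free Metrics Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting metrics diagonal bundle method of Karmitsa, Gaudioso and Joki changes its metric during null steps but keeps a single aggregate subgradient. In this paper, we ask how large a bundle must be for convergence to hold under every sequence of diagonal metrics with entries in a given interval $[\mu_{\min},\mu_{\max}]$. We consider deterministic aggregation rules that fix the bundle before the next metric is known. In $\mathbb R^n$ we construct a rule with $2^n$ aggregates that is globally convergent for semismooth, possibly nonconvex, functions with bounded level sets. No smaller bundle suffices once $\kappa=\mu_{\max}/\mu_{\min}$ exceeds an explicit threshold, which is exponential in $n$. At least $\binom{n}{\lfloor n/2\rfloor}$ aggregates are needed when $\kappa\ge4n^2$, and exponentially many for every fixed $\kappa>1$. The lower bounds use convex piecewise linear functions. We also show that the splitting metrics method itself, with its concave step computed to a small tolerance, can stall at a nonstationary point, and we give a repair.

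**Keywords:** Nondifferentiable optimization; bundle methods; subgradient aggregation; diagonal variable metrics; lower bounds

**AMS Subject Classification:** 65K05; 90C26; 90C53; 90C60

## 1. Introduction

Bundle methods are standard tools of nonsmooth optimization. They address the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}
$$

where $f$ need be neither differentiable nor convex. When a search direction fails, they make a null step: the iterate stays in place and a new subgradient enters the bundle.

The bundle is kept small by aggregation, which goes back to Kiwiel [8, 9]. With a fixed metric, one aggregate and the newest subgradient are enough, and rates of convergence are known in the convex case [4, 5]. Variable metric methods preserve this economy by restricting the metric during null steps. The methods of [6, 13] limit or skip the updates, and the framework of [3] updates its matrix only after a sufficient decrease.

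The *splitting metrics diagonal bundle method* (SMDB) of Karmitsa, Gaudioso and Joki [7] departs from this pattern. It chooses between a "convex" and a "concave" diagonal metric according to the sign of the linearization error, and the concave metric may change at every null step. The subgradient information is deliberately not split: both metrics share one aggregate. This raises the question of the present paper. *Can the metric be split without splitting the bundle, and if not, how many aggregates does a given family of metrics need?*

Let $N(\mathcal H)$ be the least bundle size for which some deterministic aggregation rule converges under every sequence of metrics from a family $\mathcal H$. The rule must fix its bundle before it sees the next metric (see Section 3). For metrics with eigenvalues in $[\mu_{\min},\mu_{\max}]$ and $\kappa=\mu_{\max}/\mu_{\min}>1$, we prove the following bounds.

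| Family $\mathcal H$ | Condition | Lower bound | Upper bound |
|---|---|---|---|
| all diagonal metrics | $\kappa\ge\kappa_0$ | $2^n$ | $2^n$ |
| any $r$ diagonal metrics with entries $\mu_{\min}$ or $\mu_{\max}$ | $\kappa\ge\kappa_0$ | $r$ | $r$ |
| all diagonal metrics | $\kappa\ge4n^2$ | $\binom n{\lfloor n/2\rfloor}$ | $2^n$ |
| all diagonal metrics | none | $2^{\omega n}/(2n(n+1))$ | $2^n$ |
| all symmetric metrics | none | $2^{\omega n}/(2n(n+1))$ | $(1+8\kappa)^n$ |

Here $\kappa_0=4n^2(1+1/\varepsilon_L)^{2n}$, where $\varepsilon_L$ is the descent parameter. The exponent $\omega=\omega(\kappa)$ is positive and tends to one as $\kappa\to\infty$.

Carathéodory's theorem, which underlies subgradient selection [9], might suggest that about $n$ subgradients always suffice. The table shows that this fails under an arbitrarily small fixed amount of freedom in the metric. In the other direction, we know of no earlier rule of bounded size that converges for all such sequences of metrics. Our bounds differ in kind from memory–query tradeoffs [1, 11], where memory is counted in bits and a shortage of it costs oracle calls. Here a bundle that is too small prevents every serious step.

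The line search and the stationarity argument below adapt those of Vlček and Lukšan [13]. The device of placing one residual in each orthant comes from Rohn's work on interval and absolute value equations (see [12]). One lower bound uses the Gilbert–Varshamov argument [10].

Section 2 fixes the notation. Section 3 defines aggregation rules and introduces the new one, whose convergence is proved in Section 4. Section 5 contains the lower bounds and the results on the SMDB, and Section 6 gives conclusions.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $[n]=\{1,\dots,n\}$, and $S\triangle T$ for the symmetric difference of two sets. Fix $0<\mu_{\min}<\mu_{\max}$. Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[\mu_{\min},\mu_{\max}]$, and let $\mathcal D$ be the set of diagonal matrices in $\mathcal S$. For $S\subset[n]$, the *vertex* $D_S\in\mathcal D$ has the diagonal entry $\mu_{\min}$ for $i\in S$ and $\mu_{\max}$ for $i\notin S$.

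The Clarke subdifferential $\partial f$ of a locally Lipschitz function is locally bounded and upper semicontinuous, and its values are convex and compact [2]. A point $x$ is *stationary* if $0\in\partial f(x)$. At each point, an oracle returns the value of $f$ and one subgradient.

A *pair at $x$ generated by $y$* is $(\xi,\beta)$, where $\xi\in\partial f(y)$ and

$$
\beta=\max\{|\alpha|,\ \gamma\|y-x\|^2\},\qquad \alpha=f(x)-f(y)+\xi^\top(y-x).\tag{1}
$$

Thus $\alpha$ is the linearization error and $\beta$ is the locality measure. As in [7], we take $\gamma=0$ if $f$ is convex. Otherwise, we take $\gamma>0$.

## 3. Bundle Methods with Free Metrics

We first describe a general scheme in which the metrics are supplied from outside, and then give the new rule.

**Serious and Null Steps.** Fix $0<\varepsilon_L<\varepsilon_R<1/2$, and put $\varepsilon_A=(\varepsilon_R-\varepsilon_L)/3$ and $\varepsilon_T=\varepsilon_L+\varepsilon_A$. Let a point $x$, a direction $d$ and a desired descent $w>0$ be given, and let $(\xi^t,\beta^t)$ be the pair at $x$ generated by $x+td$. A step size $t\in(0,1]$ gives a *serious step* if

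$$
f(x+td)\le f(x)-\varepsilon_Ltw\quad\text{and}\quad\big(t=1\ \text{ or }\ \beta^t\ge\varepsilon_Aw\big).\tag{2}
$$

Failing that, it gives a *null step* if

$$
-\beta^t+d^\top\xi^t\ge-\varepsilon_Rw.\tag{3}
$$

The line search starts with $t_L=0$ and $t=t_U=1$. While neither test holds, it sets $t_L=t$ if $f(x+td)\le f(x)-\varepsilon_Ttw$, sets $t_U=t$ otherwise, and continues with $t=(t_L+t_U)/2$.

**Algorithm.** Let $\mathcal H$ be a bounded family of symmetric positive definite matrices.

**Algorithm 3.1**

- *Data:* A bundle size $N$ and a constant $c>0$.
- *Step 0 (Initialization).* Choose $x_1$, obtain $\xi_1\in\partial f(x_1)$, and set $k=1$.
- *Step 1 (New Center).* Set $m=k$ and $\mathcal B_k=\{(\xi_m,0)\}$.
- *Step 2 (Metric).* Receive a matrix $H_k\in\mathcal H$.
- *Step 3 (Aggregation and Direction).* Select $(\tilde\xi_k,\tilde\beta_k)\in\operatorname{conv}\mathcal B_k$ and a number
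$$
w_k\ge c\|\tilde\xi_k\|^2+2\tilde\beta_k.\tag{4}
$$
If $w_k=0$, stop. Otherwise, set $d_k=-H_k\tilde\xi_k$.
- *Step 4 (Line Search).* Find a step size $t_k$ and its pair $(\xi_{k+1},\beta_{k+1})$ as above. If the step is serious, set $x_{k+1}=x_k+t_kd_k$, increase $k$, and go to Step 1.
- *Step 5 (Null Step).* Set $x_{k+1}=x_k$ and select a set
$$
\mathcal B_{k+1}\subset\operatorname{conv}\big(\mathcal B_k\cup\{(\xi_{k+1},\beta_{k+1})\}\big)
$$
of at most $N$ pairs. Increase $k$ and go to Step 2.

A *rule of size $N$* consists of a constant $c$ and a deterministic prescription for Steps 3 and 5. It may use $\mathcal H$ and the whole history, but not the future metrics. It is *convergent for $\mathcal H$* if the algorithm always either stops at a stationary point or generates a sequence whose accumulation points are all stationary. This is required for every $f$ satisfying Assumptions 1 and 2 of Section 4, every oracle, every starting point and every sequence $(H_k)$ in $\mathcal H$. We define $N(\mathcal H)$ as the least size of a convergent rule.

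Direction finding in a proximal bundle method is of this type: it minimizes $\xi^\top H_k\xi+2\beta$ over $\operatorname{conv}\mathcal B_k$. The aggregation of the SMDB is a rule of size three. It stores $(\xi_m,0)$, the newest pair and the previous aggregate, and it minimizes the same expression with the convex metric $D^+$ in place of $H_k$.

**Enclosing Families.** The new rule maintains each stored pair with its own fixed merit function.

**Definition 3.2.** Let $\psi_1,\dots,\psi_N:\mathbb R^n\to\mathbb R$ be differentiable and positively homogeneous of degree two, and put $v_j=\frac12\nabla\psi_j$. These functions *enclose* $\mathcal H$ if

1. for some $c,\Lambda>0$, we have $\psi_j\ge c\|\cdot\|^2$ and $v_j$ is $\Lambda$-Lipschitz for every $j$;
2. for all $H\in\mathcal H$ and $z\in\mathbb R^n$, there is an index $j$ such that $z^\top v_j(g)\ge z^\top Hg$ for all $g\in\mathbb R^n$.

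By Euler's identity, $\psi_j(g)=g^\top v_j(g)\le\Lambda\|g\|^2$. The next lemma is an instance of the residual existence theorem of [12].

**Lemma 3.3.** *Let $\psi_1,\dots,\psi_N$ enclose $\mathcal H$. For all $H\in\mathcal H$ and $g^1,\dots,g^N\in\mathbb R^n$, there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and*

$$
H\sum_j\lambda_jg^j=\sum_j\lambda_jv_j(g^j).\tag{5}
$$

*Proof.* Otherwise, the origin is outside the convex hull of the vectors $v_j(g^j)-Hg^j$. Some $z$ then has a negative inner product with all of them, which contradicts property 2. ∎

**Lemma 3.4.**

*(a) Any $r$ symmetric positive definite matrices are enclosed by $r$ functions.*

*(b) The family $\mathcal D$ is enclosed by $2^n$ functions, with $c=\mu_{\min}$ and $\Lambda=\mu_{\max}$.*

*(c) The family $\mathcal S$ is enclosed by at most $(1+8\kappa)^n$ functions.*

*Proof.* (a) Take the quadratic forms of the matrices.

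(b) For $S\subset[n]$, put

$$
\psi_S(g)=\mu_{\min}\|g\|^2+(\mu_{\max}-\mu_{\min})\Big(\sum_{i\in S}\max\{g_i,0\}^2+\sum_{i\notin S}\min\{g_i,0\}^2\Big).
$$

The $i$th coordinate of $v_S(g)$ is the larger of $\mu_{\min}g_i$ and $\mu_{\max}g_i$ if $i\in S$, and the smaller one if $i\notin S$. Property 1 follows. For $H\in\mathcal D$, the coordinate $(Hg)_i$ lies between these two numbers. Hence property 2 holds with $S=\{i\mid z_i\ge0\}$.

(c) Put $\delta=1/(4\kappa)$. By the usual volume argument, the unit sphere has a $\delta$-net of at most $(1+2/\delta)^n=(1+8\kappa)^n$ points. For each point $u$ of the net, define

$$
\ell_u(g)=\max\{0,\ u^\top g+(1-\delta)\|g\|\},\qquad
\psi_u(g)=\frac{\mu_{\min}}2\|g\|^2+\frac{\mu_{\max}}{\delta^2}\ell_u(g)^2.
$$

Then $v_u(0)=0$ and, for $g\ne0$,

$$
v_u(g)=\frac{\mu_{\min}}2g+\frac{\mu_{\max}}{\delta^2}\ell_u(g)\Big(u+(1-\delta)\frac g{\|g\|}\Big).
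$$

This map is positively homogeneous of degree one and Lipschitz on the unit sphere, so it is Lipschitz on $\mathbb R^n$. Thus property 1 holds.

For property 2, we may assume $\|z\|=\|g\|=1$. Choose $u$ with $\|u-z\|\le\delta$. Then $z^\top(u+(1-\delta)g)\ge\delta-\delta^2/2\ge\delta/2$. Moreover, the spectral norm of $H-\frac12(\mu_{\max}+\mu_{\min})I$ is at most $\frac12(\mu_{\max}-\mu_{\min})$. Therefore,

$$
z^\top v_u(g)-z^\top Hg\ge\frac{\mu_{\max}}2\Big(\frac{\ell_u(g)}\delta-(z^\top g+1-4\delta)\Big).
$$

If $z^\top g+1\le4\delta$, the right side is nonnegative. Otherwise, $\ell_u(g)\ge z^\top g+1-2\delta>2\delta$, and it is nonnegative because $z^\top g+1\le2$. ∎

**Split Aggregation.** An enclosing family defines the following rule of size $N$, with stored pairs $(g^j,e^j)$, $j=1,\dots,N$. Write

$$
W_j=\psi_j(g^j)+2e^j.
$$

In Step 1, all the stored pairs equal $(\xi_m,0)$. In Step 3, we take weights satisfying (5) for $H=H_k$ and set

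$$
(\tilde\xi_k,\tilde\beta_k)=\sum_j\lambda_j(g^j,e^j),\qquad w_k=\sum_j\lambda_jW_j.
$$

Condition (4) follows from property 1 and the convexity of $\|\cdot\|^2$. In Step 5, we replace each $(g^j,e^j)$ by a minimizer of $\psi_j(g)+2e$ on the segment joining $(g^j,e^j)$ to $(\xi_{k+1},\beta_{k+1})$.

The direction is computed with the prescribed metric $H_k$. By (5), it is also an average of the directions $-v_j(g^j)$, so its failure gives useful information to at least one stored pair.

## 4. Global Convergence

We work under the assumptions of [7].

**Assumption 1.** The function $f$ is locally Lipschitz and semismooth. We use only that $f'(x;d)$ exists and equals $\lim_i\xi_i^\top d$ whenever $t_i\downarrow0$ and $\xi_i\in\partial f(x+t_id)$.

**Assumption 2.** The level sets of $f$ are bounded.

Lemmas 4.1 and 4.2 hold for every rule and reduce convergence to a statement about null steps. Lemma 4.3 proves this statement for split aggregation, and Theorem 4.4 collects the results.

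**Lemma 4.1.** *The line search terminates.*

*Proof.* Suppose that it does not. Then $t_L$ and $t_U$ tend to a common limit $t^*$, and $f(x+t^*d)\le f(x)-\varepsilon_Tt^*w$. Every value of $t_U$ satisfies $f(x+t_Ud)>f(x)-\varepsilon_Tt_Uw$. For $t_U=1$, this follows from the failure of (2). Thus $t_U>t^*$, and subtraction gives $f'(x+t^*d;d)\ge-\varepsilon_Tw$.

Since (3) fails at $t_U$, Assumption 1 yields

$$
\liminf\beta^{t_U}\ge(\varepsilon_R-\varepsilon_T)w=2\varepsilon_Aw.
$$

If $t^*=0$, this contradicts $\beta^{t_U}\to0$. If $t^*>0$, then $f(x+t^*d)<f(x)-\varepsilon_Lt^*w$. Hence (2) holds for $t_U$ near $t^*$, which is again a contradiction. ∎

**Lemma 4.2.** *If Algorithm 3.1 stops, its last point is stationary. Suppose that it does not stop, that $(d_k)$ is bounded, and that either there are infinitely many serious steps or $\liminf w_k=0$. Then every accumulation point of $(x_k)$ is stationary.*

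*Proof.* Consider an infinite run and an accumulation point $\bar x$. The iterates and the trial points lie in a fixed ball, on which the subgradients are bounded by some $G$.

We first find a subsequence along which $x_k\to\bar x$ and $w_k\to0$. This is immediate if the number of serious steps is finite. Otherwise, every center is left by a serious step, so $x_k\to\bar x$ along a subsequence of serious iterations. By (2), $t_kw_k\to0$ along it. By (1), $\beta^{t_k}\le Ct_k$ for a constant $C$. Thus (2) gives either $w_k=t_kw_k$ or $\varepsilon_Aw_k^2\le Ct_kw_k$, and so $w_k\to0$.

By (4), $\tilde\xi_k\to0$ and $\tilde\beta_k\to0$ along this subsequence. The aggregate is a convex combination of pairs at $x_k$. If $f$ is convex, it follows that

$$
f(y)\ge f(x_k)+\tilde\xi_k^\top(y-x_k)-\tilde\beta_k\quad\text{for all }y,
$$

so $\bar x$ is a minimizer.

If $\gamma>0$, fix $\delta>0$. Choose $R>0$ so that all subgradients at points within distance $2R$ of $\bar x$ lie within distance $\delta$ of $\partial f(\bar x)$. By (1), the pairs generated by points $y$ with $\|y-x_k\|>R$ have total weight at most $\tilde\beta_k/(\gamma R^2)$ in the aggregate. Hence, once $\|x_k-\bar x\|\le R$,

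$$
\operatorname{dist}(\tilde\xi_k,\partial f(\bar x))\le\delta+\frac{2G\tilde\beta_k}{\gamma R^2}.
$$

Letting $k\to\infty$ and then $\delta\to0$ gives $0\in\partial f(\bar x)$.

If the algorithm stops, the same estimates apply with $\bar x=x_k$ and $(\tilde\xi_k,\tilde\beta_k)=(0,0)$. ∎

**Lemma 4.3.** *Consider split aggregation during the null steps at one center. Suppose that $\xi_m$ and the subgradients of these null steps have norm at most $G$. For $\varepsilon>0$, the number of these steps with $w_k\ge\varepsilon$ is at most*

$$
\frac{64\,N\Lambda G^2}{(1-2\varepsilon_R)^2\,\varepsilon}.\tag{6}
$$

*Proof.* Put $\theta=1/2-\varepsilon_R$ and $M=4\Lambda G^2$. Each $W_j$ is nonincreasing, so $W_j\le\Lambda G^2$ and $w_k\le\Lambda G^2$. Consider a null step with $w_k\ge\varepsilon$ and new pair $(\xi,\beta)$. Define

$$
\Delta_j=v_j(g^j)^\top(g^j-\xi)+e^j-\beta.
$$

Euler's identity gives $\Delta_j\ge W_j/2-v_j(g^j)^\top\xi-\beta$. By (5) and (3),

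$$
\sum_j\lambda_j\Delta_j\ge\frac{w_k}2+d_k^\top\xi-\beta\ge\theta w_k\ge\sum_j\lambda_j\frac{\theta(W_j+\varepsilon)}2.
$$

Hence some $j$ satisfies $\Delta_j\ge\theta(W_j+\varepsilon)/2$. For this index, put $\tau=\theta(W_j+\varepsilon)/(2M)\in(0,1)$, so that $\Delta_j\ge\tau M$.

The updated value $W_j'$ is at most the value obtained by moving the fraction $\tau$ of the way to $(\xi,\beta)$. Since $v_j$ is $\Lambda$-Lipschitz and $\|\xi-g^j\|\le2G$,

$$
W_j'\le W_j-2\tau\Delta_j+\tau^2M\le W_j-\frac{\theta^2(W_j+\varepsilon)^2}{4M}.
$$

It follows that

$$
\frac1{W_j'+\varepsilon}-\frac1{W_j+\varepsilon}\ge\frac{\theta^2}{4M}.\tag{7}
$$

The sum $\sum_j(W_j+\varepsilon)^{-1}$ is positive, nondecreasing and at most $N/\varepsilon$. So there are at most $4MN/(\theta^2\varepsilon)$ such steps, which is (6). ∎

**Theorem 4.4.** *If $\psi_1,\dots,\psi_N$ enclose $\mathcal H$, then split aggregation is convergent for $\mathcal H$. In particular,*

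$$
N(\mathcal H)\le|\mathcal H|\ \text{ for finite }\mathcal H,\qquad N(\mathcal D)\le2^n,\qquad N(\mathcal S)\le(1+8\kappa)^n.
$$

*Proof.* We have $c\|\tilde\xi_k\|^2\le w_k\le\Lambda\|\xi_m\|^2$, and the centers stay in a compact level set. Hence the directions, the trial points and their subgradients are bounded. If a run is infinite and has finitely many serious steps, Lemma 4.3 gives $w_k\to0$. Now apply Lemmas 4.2 and 3.4. ∎

## 5. Lower Bounds and Examples

In this section, we construct problems on which smaller rules never leave the starting point. We then return to the SMDB.

**Test Problems.** Write $\mu=\mu_{\min}$ and $\sigma=\sqrt\kappa$. For $S\subset[n]$, let $a_S\in\mathbb R^n$ have the coordinate $1$ for $i\in S$ and $-1/\sigma$ for $i\notin S$. The corresponding coordinates of $D_Sa_S$ are $\mu$ and $-\mu\sigma$. Therefore,

$$
a_S^\top D_Sa_T=\mu\big(n-(1+\sigma)|T\setminus S|-(1+1/\sigma)|S\setminus T|\big).\tag{8}
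$$

The vectors $a_S$ will be the slopes of the objective. Under the metric $D_S$, a serious step will require an aggregate that gives substantial weight to $a_S$, and one stored pair can do this for only a few sets $S$.

**Theorem 5.1.** *Let $\kappa\ge4n^2(1+1/\varepsilon_L)^{2n}$. There are a convex piecewise linear function with bounded level sets and a nonempty open set $U$ of nonstationary points with the following property. Let $\mathcal H$ consist of $r$ vertices of $\mathcal D$. For every rule of size less than $r$ and every $x_1\in U$, some sequence in $\mathcal H$ makes Algorithm 3.1 take null steps forever. Consequently,*

$$
N(\mathcal H)=r\qquad\text{and}\qquad N(\mathcal D)=2^n.
$$

*Proof.* Put $q=1+1/\varepsilon_L$, $C_S=\mu nq^{\,n-|S|}$ and $b_S=C_S-\mu n$. Define

$$
f(x)=\max_{S\subset[n]}\{a_S^\top x-b_S\}.
$$

The level sets are bounded because $\max_Sa_S^\top x\ge\|x\|_1/\sigma$. Near the origin only the piece $S=[n]$ is active, so $\nabla f=\mathbf 1$ there.

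For a center $x$, put $b_S(x)=f(x)-a_S^\top x+b_S\ge0$ and

$$
E_{S,T}(x)=-a_S^\top D_Sa_T-b_S(x)+2\varepsilon_Lb_T(x).
$$

We have $b_S(0)=b_S$ and, by (8), $E_{S,S}(0)\ge-C_S$. For $T\ne S$, there are two cases.

- If $T\subsetneq S$, then $b_T\ge(q-1)C_S=C_S/\varepsilon_L$. By (8), $E_{S,T}(0)>-C_S+2C_S=C_S$.
- If $T\not\subset S$, then (8) and $\sigma\ge2nq^n$ give $E_{S,T}(0)\ge-C_S+\mu(1+\sigma)>C_S$.

By continuity, the origin has an open neighbourhood $U$ on which only the piece $[n]$ is active and

$$
E_{S,T}(x)>0,\qquad E_{S,T}(x)+E_{S,S}(x)>0\qquad\text{for all }T\ne S.\tag{9}
$$

Let $x=x_1\in U$, and suppose that all steps before iteration $k$ were null. Every subgradient is a convex combination of active slopes. Since $\gamma=0$, it follows from (1) that every pair at $x$, and hence every stored pair, is a convex combination of the points $(a_T,b_T(x))$.

Fix one such representation for each pair in $\mathcal B_k$. In each representation, at most one set has weight greater than $1/2$. As $|\mathcal B_k|<r$, there is $D_S\in\mathcal H$ such that $S$ has weight at most $1/2$ in all of them. Choose $H_k=D_S$.

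Whatever the rule selects, we then have

$$
(\tilde\xi_k,\tilde\beta_k)=\sum_T\nu_T(a_T,b_T(x))
$$

with convex weights satisfying $\nu_S\le1/2$. The algorithm does not stop, because $\tilde\beta_k=0$ implies $\tilde\xi_k=\mathbf 1$. Let $E^*=\min_{T\ne S}E_{S,T}(x)$. Using $w_k\ge2\tilde\beta_k$ and (9), we obtain

$$
\begin{aligned}
f(x+d_k)-f(x)+\varepsilon_Lw_k
&\ge a_S^\top d_k-b_S(x)+2\varepsilon_L\tilde\beta_k\\
&=\sum_T\nu_TE_{S,T}(x)\\
&\ge\nu_S\big(E_{S,S}(x)+E^*\big)+(1-2\nu_S)E^*>0.
\end{aligned}
$$

Thus (2) fails at $t=1$. By convexity, the left side of (3) at $t=1$ equals $f(x+d_k)-f(x)$, so (3) holds and the step is null.

Induction on $k$ defines the required sequence. The two equalities follow from Theorem 4.4. ∎

The next result needs no large threshold and does not depend on the particular descent test. Put

$$
\rho=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}\in\Big(0,\frac12\Big),\qquad
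\omega=1+\rho\log_2\rho+(1-\rho)\log_2(1-\rho)>0.
$$

**Theorem 5.2.** *For every $\kappa>1$,*

$$
N(\mathcal S)\ge N(\mathcal D)\ge\frac{2^{\omega n}}{2n(n+1)}.\tag{10}
$$

*If $\kappa\ge4n^2$, then $N(\mathcal D)\ge\binom n{\lfloor n/2\rfloor}$. Both bounds remain valid for any line search that uses step sizes in $(0,1]$ and requires a strict decrease of $f$ in a serious step.*

*Proof.* Let $s\in\{1,n\}$. Let $\mathcal A$ be a nonempty family of subsets of $[n]$, each of size $\lceil n/2\rceil$, such that

$$
|S\triangle T|\ge\rho(n+s)\quad\text{for distinct }S,T\in\mathcal A.\tag{11}
$$

For sets of equal size, (8) reads $a_S^\top D_Sa_T=\mu(n-|S\triangle T|/\rho)$. For distinct members of $\mathcal A$, this is at most $-\mu s$. Define

$$
f(x)=\max\Big\{\max_{S\in\mathcal A}a_S^\top x,\ \|x\|_\infty-(n+2)\mu_{\max}\Big\},\qquad x_1=0.
$$

This function is convex and piecewise linear, with bounded level sets. Its second term is inactive on the cube $\|x\|_\infty\le\mu_{\max}$, so all subgradients there belong to $P=\operatorname{conv}\{a_S\mid S\in\mathcal A\}$. Every $\xi\in P$ satisfies

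$$
\|\xi\|_\infty\le1,\qquad\mathbf 1^\top\xi\ge\frac n2\Big(1-\frac1\sigma\Big)>0.\tag{12}
$$

Thus the origin is not stationary. By induction, as long as it remains the center, the aggregates lie in $P$, the trial points lie in the cube, and the algorithm does not stop.

Suppose that $N<s|\mathcal A|/n$. Represent each stored vector as a convex combination of the $a_T$, $T\in\mathcal A$. In one representation, at most $n/s$ sets have weight greater than $s/(n+s)$. Hence some $S\in\mathcal A$ has weight at most $s/(n+s)$ in all the representations, and the same bound holds for its weight $\nu_S$ in any aggregate. With $H_k=D_S$, we get

$$
f(td_k)\ge-t\,a_S^\top D_S\tilde\xi_k\ge t\mu\big(s(1-\nu_S)-n\nu_S\big)\ge0=f(0)
$$

for every $t\ge0$. No serious step is ever possible, and therefore $N(\mathcal D)\ge s|\mathcal A|/n$.

If $\kappa\ge4n^2$, then $2/\rho>\sigma\ge2n$. The family of all sets of size $\lceil n/2\rceil$ then satisfies (11) with $s=n$, which proves the second claim.

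For (10), take $s=1$ and choose $\mathcal A$ greedily. By the entropy bound for binomial sums [10], each chosen set removes at most

$$
\sum_{i\le\rho(n+1)}\binom{n+1}i\le2^{(1-\omega)(n+1)}
$$

candidates. There are at least $2^n/(n+1)$ candidates at the start, so $|\mathcal A|\ge2^{\omega n}/(2(n+1))$. ∎

*Remark 1.* The experiments in [7] use $\kappa=10^{10}$. For this value, $\omega>0.9996$, and the binomial bound applies for all $n\le50\,000$.

*Remark 2.* An exponential factor in the null step bound (6) for $\mathcal D$ is unavoidable, even with an unlimited bundle. At iteration $k$, only $k$ subgradients have entered the bundle. Applied to them, the last proof forces a null step for every $k$ below the right side of (10). By (12), these steps have $G^2\le n$ and $w_k\ge cn(1-1/\sigma)^2/4$. So, for fixed $c$ and $\kappa$, the ratio $G^2/w_k$ is bounded independently of $n$.

**The Splitting Metrics Method.** The theorems above concern arbitrary sequences of metrics, so they do not decide whether a particular update formula is safe. We now examine the formula of the SMDB, as stated in [7, Algorithm 3.1].

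That method starts with $D_1^+=I$. It always uses $w_k=\tilde\xi_k^\top D_k^+\tilde\xi_k+2\tilde\beta_k$ and aggregates in the metric $D_k^+$. Its tests for $t=1$ are (2) and (3). After a null step with $\alpha<0$, it leaves $D^+$ unchanged and takes the *concave direction*, given by

$$
H_k=pD_k^++(1-p)D_k^-,\qquad D_k^-\text{ diagonal and negative definite}.
$$

In all other cases it takes the *convex direction*, given by $H_k=D_k^+$.

In [7], $p\in(0,1)$ is to be the smallest value making $H_k$ positive definite. This infimum is not attained. We therefore allow any $p$ for which the least diagonal entry of $H_k$ lies in $(0,\eta]$, where $\eta=10^{-6}$. This includes the natural choice that makes the least entry equal to $\mu_{\min}$.

**Proposition 5.3.** *For $z\in\mathbb R^2$, let*

$$
h(z)=\max\{2z_1-z_2,\ 2z_2-z_1\},\qquad
f(z)=\max\Big\{h(z)-\frac{\|z\|^2}{100},\ \frac{\|z\|^2}2-12\Big\},
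$$

*and let the oracle return the gradient of an active quadratic piece. Run the SMDB with $p$ as above, a stopping tolerance of at most $0.36$, and the parameters of [7]:*

$$
\mu_{\min}=10^{-10},\qquad\mu_{\max}=1,\qquad\varepsilon_L=\gamma=10^{-4},\qquad\varepsilon_R=1/4.
$$

*If both coordinates of $x_1$ have absolute value at least $100$, then the method never stops and $x_k=0$ for all $k\ge2$. The origin is not stationary.*

*Proof.* The function is a coercive maximum of three quadratics, so Assumptions 1 and 2 hold. On the ball $\|z\|\le3$, the term $\|z\|^2/2-12$ is inactive. Thus $\partial f(0)$ is the segment joining $(2,-1)$ and $(-1,2)$, which does not contain zero.

At $x_1$, the gradient is $x_1$. The first step is therefore a serious step to the origin, with a positive linearization error, and $\xi_2$ is an endpoint of the segment. The update of [7] takes the coordinatewise quotient of $x_1$ and $x_1-\xi_2$, truncated to $[\mu_{\min},\mu_{\max}]$, as the diagonal of $D_2^+$. Hence $0.9I\preceq D_2^+\preceq I$.

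Let $K=\{\xi\mid\|\xi\|\le3,\ \mathbf 1^\top\xi\ge0.9\}$. We show by induction that, for all $k\ge2$,

$$
x_k=0,\quad D_k^+=D_2^+,\quad\tilde\xi_k\in K,\quad0<\|d_k\|\le3,\quad h(d_k)\ge\|d_k\|_\infty-6\eta.\tag{13}
$$

For $k=2$, the last inequality holds because the coordinates of $d_2$ have opposite signs. The other relations are clear.

Assume (13). Then $w_k\ge0.9\cdot0.81/2>0.36$, so the method does not stop. At the trial point $d_k$, we have $\xi_{k+1}=a-d_k/50$, where $a$ is an active slope of $h$. This gives $\xi_{k+1}\in K$ and

$$
\alpha_{k+1}=-\frac{\|d_k\|^2}{100}<0,\qquad\beta_{k+1}=\frac{\|d_k\|^2}{100}.
$$

Since $3\|d_k\|^2/100\le\|d_k\|_\infty$,

$$
f(d_k)\ge h(d_k)-\frac{3\|d_k\|^2}{100}=-\beta_{k+1}+d_k^\top\xi_{k+1}\ge-6\eta>-\varepsilon_Lw_k.
$$

So the step is null at $t=1$, the matrix $D^+$ is kept, and the next direction is concave.

The set $K$ is convex, so $\tilde\xi_{k+1}\in K$. As $0\prec H_{k+1}\preceq I$, we have $0<\|d_{k+1}\|\le3$. By the choice of $p$, one coordinate of $d_{k+1}$ has absolute value at most $3\eta$. The inequality $h(z)\ge\|z\|_\infty-2\min_i|z_i|$ completes the induction. ∎

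Thus [7, Theorem 4.8] does not hold as stated, whichever formula is used for $D^-$. The gap is in [7, Lemma 4.7], which appeals to an argument of [13] that needs the direction and the aggregation to use the same matrix. In this example, the step $t=1$ always passes one of the two tests, as it did in the experiments of [7].

A restriction on the order of the metrics closes the gap at no cost in storage.

**Proposition 5.4.** *Let Assumptions 1 and 2 hold, and let $\gamma$ be as in Section 2. Run the SMDB with the line search of Section 3, so that $\varepsilon_R<1/2$, and follow every concave direction by a convex one. With zero stopping tolerance, the method either stops at a stationary point or has only stationary accumulation points.*

*Proof.* The eigenvalues of the matrices $D_k^+$ lie in a fixed compact subset of $(0,\infty)$, so (4) holds. Since $(\xi_m,0)$ takes part in every aggregation, the aggregate subgradients and the directions are bounded.

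Suppose that the run is infinite and all steps from iteration $m$ on are null. The SMDB then keeps $D_k^+=D^+$ fixed for $k>m$. For $k\ge m+2$, aggregation gives $w_{k+1}\le w_k\le\xi_m^\top D^+\xi_m$.

At each such iteration with a convex direction and $w_k\ge\varepsilon$, the derivation of (7) applies with $N=1$ and $\psi_1(g)=g^\top D^+g$, because minimizing over three pairs is at least as good as minimizing over two. There are infinitely many convex directions, so $w_k\to0$. Lemma 4.2 completes the proof. ∎

## 6. Conclusions

We have shown that a deterministic aggregation rule cannot in general accept freely chosen metrics without splitting its bundle. When the safeguard interval is wide enough, any $r$ extreme diagonal metrics need exactly $r$ aggregates, and the whole diagonal family needs exactly $2^n$. For every fixed $\kappa>1$, the required size is $2^{\Theta(n)}$, for diagonal and for dense metrics alike.

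Split aggregation shows that a bounded bundle is always enough, but it is not meant for large problems. For those, a convergence proof must use more than eigenvalue bounds on the metrics. The SMDB as stated does not provide enough additional structure, and returning regularly to the convex metric supplies it.

Two questions remain open. We have not determined the exact exponential rate for fixed $\kappa$. Also, our upper bounds use the freedom to choose the aggregate and the desired descent in Step 3, and we do not know the least bundle size when these must come from the usual quadratic program in the metric $H_k$. The lower bounds apply to that case as well.
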